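\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dx}[1]{\,\mathrm{d}#1}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\scpr}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Div}{div}
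\DeclareMathOperator{\supp}{supp}

\title{Multi-level estimates and the optimal Sobolev regularity\\ of the Signorini problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sobolev regularity of frictionless contact between an isotropic elastic body and a rigid foundation is determined.
The displacement is shown to belong to $B^{5/2}_{2,\infty}$, and hence to $H^{5/2-\varepsilon}$, up to the contact boundary, while $H^{5/2}$ fails.
This is the regularity that is assumed in the error analysis of quadratic finite elements.
The result holds in every dimension, for curved boundaries and variable coefficients, and without any hypothesis on the contact set.
For the proof, the translates of the solution are viewed as solutions of a parametric obstacle problem, which is decomposed into multi-level corrections in the parameter.
After a small lifting these corrections have a sign, and the sign yields half a derivative beyond the classical difference quotient method.
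The same estimate gives $H^{s+3/2-\varepsilon}$ regularity for nonlocal obstacle problems of order $2s$.
\end{abstract}

\section{Introduction}

Unilateral contact is one of the oldest sources of variational inequalities.
In the Signorini problem, an elastic body $D\subset\R^d$ with outer normal $\nu$ is loaded by a force $\bff$ and may touch a rigid foundation along a part $\Sigma$ of its boundary.
Given the initial gap $g$, the displacement $\bfu$, its stress $\sigma(\bfu)$ and the contact pressure $p$ satisfy
\begin{equation}\label{eq:signorini}
\begin{cases}
-\Div\sigma(\bfu)=\bff &\text{in } D,\\
\sigma(\bfu)\nu=-p\nu &\text{on }\Sigma,\\
w\coloneqq g-\bfu\cdot\nu\geq0,\quad p\geq0,\quad pw=0 &\text{on }\Sigma.
\end{cases}
\end{equation}
The contact set $\{w=0\}$ is part of the unknown.
At its edge the pressure typically vanishes like a square root, so that $\bfu\notin H^{5/2}$.
Error estimates for quadratic finite elements are therefore proved under the hypothesis $\bfu\in H^r$ with $r$ up to $5/2$, see e.g.~\cite{WPGW,CH,DH}.
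The question treated here is whether smooth data really imply $\bfu\in H^r$ near $\Sigma$ for all $r<5/2$.
To the best of our knowledge this has been open, in three dimensions even for the scalar analogue of~\eqref{eq:signorini}, the thin obstacle problem.
For a membrane above an interior obstacle the corresponding statement has been available since the 1970s, because the Laplacian of the solution has bounded variation~\cite{BK}. It underlies the rate $h^{3/2-\varepsilon}$ in~\cite{BHR}.

Existence for~\eqref{eq:signorini} goes back to Fichera~\cite{Fichera}, and $H^2$ regularity can be found in~\cite{Kinderlehrer}.
Later work concentrated on H\"older spaces.
Schumann~\cite{Schumann} obtained $C^{1,\alpha}$ regularity by reducing the system to a scalar pseudodifferential inequality on the boundary.
The optimal class $C^{1,1/2}$ was reached in~\cite{AC,CSS,Guillen} for the scalar problem and in~\cite{Andersson,RS} for the homogeneous isotropic Lam\'e system.
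For the H\"older theory of nonlocal obstacle problems we refer to~\cite{Silvestre,CSS,RW}.

These results do not determine the Sobolev exponent. In the flat scalar case, interpolation between $C^{1,1/2}$ and the known tangential semiconvexity only gives $H^{9/4-\varepsilon}$.
The known routes to the exponent $5/2$ pass through the geometry of the contact set.
For the scalar problem in the plane, its endpoints are analyzed one at a time~\cite{MK,AN,ChH}.
For harmonic functions above a flat zero obstacle, $C^{1,1/2}$ regularity can be combined with the bound in~\cite{FS} on the Minkowski content of the free boundary.
No such bound is available for general smooth data, since the contact set can then be an arbitrary closed set~\cite{FR}.

The approach taken here avoids the free boundary. It takes its parametric viewpoint from the work of Eigel, Hei\ss{} and Sch\"utte~\cite{EHS} on neural surrogates for parametric obstacle problems.
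There, the solution map is built from layers of a projected Richardson iteration and is split into a coarse part and geometrically decaying corrections. A monotone restriction raises the coarse obstacle so that prolongated coarse solutions stay admissible.
Regularity is not studied in~\cite{EHS}, where the decay $2^{-\ell}$ of the corrections on level $\ell$ is an input.
Our argument resembles this construction, read in the opposite direction.
The levels are placed in the parameter, the monotone structure is used to prove the faster decay $2^{-3\ell/2}$, and the parameter is then chosen to be a translation along the boundary.

Several ingredients are classical.
The sign of the lifted corrections is a form of the semiconvexity used e.g.\ in~\cite{Silvestre}, the lattice setting is that of Mignot~\cite{Mignot}, and the reduction to the boundary follows~\cite{Schumann,RS}.
The exponent $3/2$ also occurs in Savar\'e's time regularity for parabolic inequalities~\cite{Savare}, where it is measured in the pivot space instead of the energy space.
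The new step is Lemma~\ref{lem:defect}, which bounds the failure of complementarity between two solutions by the lifted corrections.

Main contributions:
\begin{itemize}
\item An energy estimate for multi-level corrections of parametric obstacle problems is derived in Theorem~\ref{thm:multilevel}. Its constants are absolute and it only requires a maximum principle.
\item The optimal Sobolev regularity of~\eqref{eq:signorini} is established in Theorem~\ref{thm:main}. For $\bff\in H^1$, $g\in H^{5/2}$ and every $d\geq2$, locally up to $\Sigma$,
\[
\bfu\in B^{5/2}_{2,\infty}\subset H^{5/2-\varepsilon}\qquad\text{and}\qquad p\in B^{1}_{2,\infty}\subset H^{1-\varepsilon}.
\]
Neither $\bfu\in H^{5/2}$ nor $p\in H^1$ holds in general.
\item For obstacle problems of order $2s$, the difference quotient bound $H^{s+1}$ is improved to $B^{s+3/2}_{2,\infty}$. This covers the fractional Laplacian and jump operators with singular L\'evy measures.
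\end{itemize}

\section{Preliminaries}\label{sec:prelim}

In what follows, $D\subset\R^d$ with $d\geq2$ is a bounded Lipschitz domain and $\Sigma\subset\partial D$ is a relatively open part of class $C^\infty$.
The Lam\'e coefficients $\lambda,\mu\in C^\infty(\overline D)$ satisfy $\mu>0$ and $d\lambda+2\mu>0$ on $\overline D$, which implies $\lambda+\mu>0$. The stress is
\[
\sigma(\bfv)\coloneqq\lambda(\Div\bfv)I+\mu(\nabla\bfv+\nabla\bfv^\intercal).
\]
The norm of $H^r$ is denoted by $\norm{\cdot}_r$, and $v^\pm\coloneqq\max\{\pm v,0\}$.
The Besov space $B^r_{2,\infty}$ is the real interpolation space $(H^{r-1/2},H^{r+1/2})_{1/2,\infty}$.
Thus $H^r\subset B^r_{2,\infty}\subset H^{r-\varepsilon}$ for all $\varepsilon>0$, and Sobolev bounds for linear operators carry over to Besov spaces.
On the torus $\T^n=(\R/2\pi\mathbb Z)^n$ and for $r>0$, an equivalent norm is
\begin{equation}\label{eq:besov}
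\norm{v}_0+\sup_{\ell\geq0}2^{r\ell}\Big(\sum_{2^\ell\leq\abs{k}_\infty<2^{\ell+1}}\abs{\hat v(k)}^2\Big)^{1/2},
\end{equation}
and likewise on $\R^n$ with an integral, see~\cite{Triebel}.
The translations $\tau_tv\coloneqq v(\cdot+te_j)$ in a coordinate direction are isometries of $H^r(\T^n)$ with
\begin{equation}\label{eq:transl}
\norm{\tau_tv-v}_r\leq\abs{t}\norm{v}_{r+1},\qquad \norm{\tau_tv-v-t\partial_jv}_r\leq \tfrac12t^2\norm{v}_{r+2}.
\end{equation}
The Slobodeckij form of the norm shows that
\begin{equation}\label{eq:modulus}
\norm{\,\abs{v}\,}_r\leq C\norm{v}_r\qquad\text{for }0\leq r<1.
\end{equation}

Besides the basic calculus of classical pseudodifferential operators, two facts from linear elliptic theory are used.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $Q$ be a smooth field of symmetric positive definite matrices on $\T^n$ and $\mathcal L\coloneqq1-\Div(Q\nabla\,\cdot\,)$. For $s\in\R$, the power $\mathcal L^s$ is a classical pseudodifferential operator of order $2s$ with principal symbol $(\xi^\intercal Q(x)\xi)^s$, see~\cite{Seeley}.
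\item\label{F2} Let $D'\subset D$ be a domain with smooth boundary $M$. The traction problem
\begin{equation}\label{eq:traction}
\bfv-\Div\sigma(\bfv)=\tilde\bff\ \text{ in }D',\qquad \sigma(\bfv)\nu=\bft\ \text{ on }M
\end{equation}
has a unique weak solution in $H^1$ for $\tilde\bff\in L^2$ and $\bft\in H^{-1/2}$. For $k=1,2$, the solution operator is bounded from $H^{k-1}(D')\times H^{k-1/2}(M)$ to $H^{k+1}(D')$. For $\tilde\bff=0$, the map $\bft\mapsto\bfv|_M$ is a classical pseudodifferential operator of order $-1$. Its principal symbol at $(x,\xi)$ maps the traction to the trace of the decaying solution of $\Div\sigma(\bfv)=0$ with frequency $\xi$ in the tangent half-space, the coefficients being frozen at $x$. See~\cite[Chapter~20]{Hormander} and, for the Lam\'e system, \cite{NU}.
\end{enumerate}

\section{Contact and parametric obstacle problems}

Since the result is local, nothing is prescribed on $\partial D\setminus\Sigma$.
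Solutions of the usual variational inequality for~\eqref{eq:signorini} solve the following problem, whatever conditions are imposed on the rest of the boundary.

\begin{problem}[Signorini problem]\label{prob:signorini}
Given $\bff\in L^2(D)^d$ and $g\in H^{1/2}_\loc(\Sigma)$, find $\bfu\in H^1(D)^d$ and $p\in H^{-1/2}_\loc(\Sigma)$ such that
\[
\int_D\sigma(\bfu):\nabla\bfv\dx x=\int_D\bff\cdot\bfv\dx x-\scpr{p,\bfv\cdot\nu}
\]
for all $\bfv\in H^1(D)^d$ vanishing near $\partial D\setminus\Sigma$, and such that $w\coloneqq g-\bfu\cdot\nu\geq0$, $p\geq0$ and $\scpr{p,\chi w}=0$ for all $\chi\in C_c^\infty(\Sigma)$.
\end{problem}

The Lam\'e system has no maximum principle. However, the gap $w$ turns out to solve a scalar problem whose leading part has one, in the following sense.

\begin{assumption}[Maximum principle]\label{ass:markov}
Let $X$ be a measure space and let $V$ be a dense subspace of the real space $L^2(X)$. Assume that $V$ is a Hilbert space with an inner product $a$ whose norm satisfies $\norm{v}_{L^2}\leq\norm{v}_a$, and that
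\[
v^+\in V\quad\text{and}\quad a(v^+,v^-)\leq0\qquad\text{for all }v\in V.
\]
\end{assumption}

Expanding $v=v^+-v^-$ and $\abs v=v^++v^-$ gives
\begin{equation}\label{eq:markov}
\norm{v^+}_a^2\leq a(v,v^+)\qquad\text{and}\qquad\norm{\,\abs v\,}_a\leq\norm v_a.
\end{equation}
Let $A:V\to V^*$ be the operator of $a$ and $\norm{\cdot}_*$ the dual norm. A functional is called nonnegative if it is nonnegative on nonnegative functions.

\begin{problem}[Abstract obstacle problem]\label{prob:abstract}
Given $f\in V^*$, find $u\in V$ such that
\[
u\geq0,\qquad p\coloneqq Au-f\geq0,\qquad\scpr{p,u}=0.
\]
\end{problem}

The unique solution $U(f)$ is the $a$-orthogonal projection of $A^{-1}f$ onto the closed cone of nonnegative functions. Hence
\begin{equation}\label{eq:lip}
U(0)=0\qquad\text{and}\qquad\norm{U(f)-U(\tilde f)}_a\leq\norm{f-\tilde f}_*.
\end{equation}
A parametric obstacle problem is given by a map $f:\R\to V^*$. Its solution and multiplier are written as $u(t)\coloneqq U(f(t))$ and $p(t)\coloneqq Au(t)-f(t)$.

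\section{Multi-level estimate}\label{sec:multilevel}

Assumption~\ref{ass:markov} is in force in this section.
Let $u_\ell$ be the piecewise linear interpolant of $t\mapsto u(t)$ on the grid of width $h=2^{-\ell}$.
The correction $u_\ell-u_{\ell-1}$ vanishes at the coarse nodes. At a new node $t$ it equals $-\frac12\delta_h^2u(t)$, where
\[
\delta_h^2u(t)\coloneqq u(t+h)-2u(t)+u(t-h).
\]
For smooth loads, \eqref{eq:lip} bounds this by $O(h)$. The aim is the order $h^{3/2}$ in the mean.

\subsection{Monotone corrections}

For orientation, let $A$ be a symmetric positive definite matrix with nonpositive off-diagonal entries.
The projected Richardson iteration that is unrolled in~\cite{EHS} then reads
\[
u^{(0)}=0,\qquad u^{(k+1)}=\max\{(I-\omega A)u^{(k)}+\omega f,\,0\}.
\]
For small $\omega>0$ it converges and $I-\omega A$ has nonnegative entries. Every layer therefore preserves subadditivity and positive homogeneity in $f$, and in the limit
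\[
2u(t)\leq u(t+h)+u(t-h)+U(-\delta_h^2f(t)).
\]
In other words, a lifting of size $O(h^2)$ places the prolongated coarse solution above the fine one. This lifting resembles the monotone restriction.

\begin{definition}[Monotone correction]
For $t\in\R$ and $h>0$, the \emph{monotone correction} is
\[
S_h(t)\coloneqq\delta_h^2u(t)+U(-\delta_h^2f(t)).
\]
\end{definition}

The next lemma is proved variationally, so that it also covers unbounded operators.

\begin{lemma}\label{lem:sign}
For all $t\in\R$ and $h>0$,
\begin{enumerate}[label=(\roman*)]
\item $S_h(t)\geq u(t\pm h)-2u(t)$,
\item $AS_h(t)\geq-2p(t)$,
\item $S_h(t)\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $S\coloneqq S_h(t)$ and $z\coloneqq U(-\delta_h^2f(t))$. Claim (i) holds because $z$ and $u(t\mp h)$ are nonnegative. Since $Az+\delta_h^2f(t)\geq0$, claim (ii) follows from
\[
AS=p(t+h)+p(t-h)-2p(t)+\big(Az+\delta_h^2f(t)\big).
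\]
By (i), $0\leq S^-\leq2u(t)$, and thus $\scpr{p(t),S^-}=0$. Now~\eqref{eq:markov} for $v=-S$ and (ii) give
$\norm{S^-}_a^2\leq-a(S,S^-)\leq2\scpr{p(t),S^-}=0$.
\end{proof}

\subsection{Decay of the corrections}

The multiplier for one parameter value is in general not complementary to the solution for another one. This is measured by
\[
\beta(t_0,t_1)\coloneqq\scpr{p(t_0),u(t_1)}+\scpr{p(t_1),u(t_0)}\geq0 .
\]
The central observation is that the monotone corrections are barriers for the part of $u(t_1)-u(t_0)$ that is seen by the multipliers.

\begin{lemma}[Complementarity defect]\label{lem:defect}
Let $t_1=t_0+h$ and $f(t_1)-f(t_0)\in L^2(X)$. Then
\[
\beta(t_0,t_1)\leq\int_X\abs{f(t_1)-f(t_0)}\big(S_h(t_0)+S_h(t_1)\big)\dx x .
\]
\end{lemma}
\begin{proof}
Denote the values at $t_i$ by $u_i,p_i,f_i,S_i$ for $i=0,1$, and set
\[
W\coloneqq\{v\in V:\scpr{p_0+p_1,\abs v}=0\}.
\]
By~\eqref{eq:markov}, $W$ is the kernel of a continuous seminorm and thus a closed subspace. Both $p_0$ and $p_1$ vanish on $W$, since $\abs{\scpr{p_i,v}}\leq\scpr{p_i,\abs v}$.
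Split
\[
u_1-u_0=e+e_W,\qquad e_W\in W,\qquad a(e,v)=0\ \text{ for all }v\in W.
\]
Then $\scpr{p_1-p_0,e}=\scpr{p_1-p_0,u_1-u_0}=-\beta(t_0,t_1)$. Testing $A(u_1-u_0)=f_1-f_0+p_1-p_0$ with $e$ yields
\[
0\leq\norm e_a^2=\int_X(f_1-f_0)\,e\dx x-\beta(t_0,t_1).
\]
As $S_0,S_1\geq0$, it suffices to show $-S_1\leq e\leq S_0$.

The function $u_1-u_0-S_0$ is at most $u_0$ by Lemma~\ref{lem:sign}(i), and at most $u_1$ by Lemma~\ref{lem:sign}(iii). Therefore $v\coloneqq(e-S_0)^+$ satisfies
\[
0\leq v\leq u_i+\abs{e_W}\qquad\text{for }i=0,1.
\]
Applying $p_i$ to the $i$-th inequality shows $v\in W$. With~\eqref{eq:markov}, the orthogonality of $e$ and Lemma~\ref{lem:sign}(ii),
\[
\norm v_a^2\leq a(e-S_0,v)=-a(S_0,v)\leq2\scpr{p_0,v}=0 .
\]
Hence $e\leq S_0$. Exchanging the indices $0$ and $1$ gives $-e\leq S_1$.
\end{proof}

\begin{theorem}[Multi-level estimate]\label{thm:multilevel}
Let $t\in\R$, $h>0$ and $f(t+h)-f(t-h)\in L^2(X)$. Then
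\[
\norm{\delta_h^2u(t)}_a^2\leq\norm{\delta_h^2f(t)}_*^2+2\int_X\abs{f(t+h)-f(t-h)}\big(S_{2h}(t-h)+S_{2h}(t+h)\big)\dx x .
\]
\end{theorem}
\begin{proof}
Expand $\scpr{\delta_h^2p(t),\delta_h^2u(t)}$ into nine terms. The three diagonal terms vanish. The four terms that couple $t$ with $t\pm h$ carry the factor $-2$ and are nonpositive. The remaining two add up to $\beta(t-h,t+h)$. Consequently,
\[
\norm{\delta_h^2u(t)}_a^2=\scpr{\delta_h^2f(t)+\delta_h^2p(t),\delta_h^2u(t)}
\leq\tfrac12\norm{\delta_h^2f(t)}_*^2+\tfrac12\norm{\delta_h^2u(t)}_a^2+\beta(t-h,t+h).
\]
Lemma~\ref{lem:defect} with step $2h$ completes the proof.
\end{proof}

On the right-hand side, the second differences of $u$ appear linearly and without absolute value. One difference can therefore be moved onto the data, which produces the additional power of $h$.

\begin{corollary}[Decay of the corrections]\label{cor:decay}
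Let $f\in H^2(\T;L^2(X))$ and let $\norm\cdot$ denote the norm of $L^2(\T;L^2(X))$. Then, for all $h>0$,
\[
\int_\T\norm{\delta_h^2u(t)}_a^2\dx t\leq66\,h^3\norm{f'}\norm{f''}.
\]
\end{corollary}
\begin{proof}
Set $E\coloneqq h^3\norm{f'}\norm{f''}$ and integrate Theorem~\ref{thm:multilevel} over $t$.
The first term contributes at most $\norm{\delta_h^2f}^2\leq(2h\norm{f'})(h^2\norm{f''})=2E$.
The function $m(t)\coloneqq\abs{f(t+h)-f(t-h)}$ satisfies
\[
\norm m\leq2h\norm{f'},\qquad\norm{m(\cdot+2h)-m}\leq\norm{\delta_{2h}^2f}\leq4h^2\norm{f''}.
\]
By~\eqref{eq:lip}, $\norm{U(-\delta_{2h}^2f)}\leq4h^2\norm{f''}$ and $\norm{u(\cdot+2h)-u}\leq2h\norm{f'}$. Summation by parts in $t$ gives
\[
\int_\T\int_Xm(t)S_{2h}(t\pm h)\dx x\dx t\leq\norm{m(\cdot+2h)-m}\norm{u(\cdot+2h)-u}+\norm m\norm{U(-\delta^2_{2h}f)}\leq16E .
\]
The total is $2E+2\cdot2\cdot16E$.
\end{proof}

\section{Sobolev regularity}

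The parameter is now taken to be a spatial translation. Decay of the corrections then becomes smoothness of a single solution.

\subsection{Nonlocal obstacle problems}

The simplest case is that of a translation invariant operator, for which neither ellipticity nor a kernel density is needed.

\begin{theorem}[Jump operators]\label{thm:levy}
Let $\eta$ be a symmetric measure on $\R^n\setminus\{0\}$ with $\int\min\{1,\abs y^2\}\,\eta(\mathrm dy)<\infty$, and let $V$ consist of all $v\in L^2(\R^n)$ for which
\[
a(v,v)\coloneqq\int v^2\dx x+\frac12\iint\big(v(x+y)-v(x)\big)^2\,\eta(\mathrm dy)\dx x
\]
is finite. For $F\in H^2(\R^n)$, every coordinate direction $j$ and all $h>0$, the solution $u=U(F)$ satisfies
\[
\norm{\tau_hu-2u+\tau_{-h}u}_a^2\leq66\,h^3\norm{\partial_jF}_0\norm{\partial_j^2F}_0 .
\]
If $\int(1-\cos(\xi\cdot y))\,\eta(\mathrm dy)\geq c\abs\xi^{2s}$ for some $c,s>0$ and all $\abs\xi\geq1$, then $u\in B^{s+3/2}_{2,\infty}(\R^n)$.
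\end{theorem}

The proof is given in Appendix~\ref{sec:proofs}. An admissible operator is, for instance, $1+\sum_j(-\partial_j^2)^s$ with $0<s<1$.

The contact problem requires variable coefficients and lower order terms, and the latter destroy the maximum principle. Both can be absorbed into the parametric load.

\begin{theorem}[Pseudodifferential obstacle problems]\label{thm:pdo}
Let $0<s<1$ and let $M$ be a Riemannian manifold without boundary. Let $P$ be a properly supported classical pseudodifferential operator of order $2s$ on $M$ which maps real functions to real functions and has the principal symbol $\abs\xi_x^{2s}$. Assume that $w\in H^s_\loc(M)$ satisfies
\[
w\geq0,\qquad p\coloneqq Pw-G\geq0,\qquad\scpr{p,\chi w}=0\ \text{ for all }\chi\in C_c^\infty(M).
\]
\begin{enumerate}[label=(\roman*)]
\item If $G\in H^{1-s}_\loc(M)$, then $w\in H^{s+1}_\loc(M)$.
\item If $G\in H^{2-s}_\loc(M)$, then $w$ belongs locally to $B^{s+3/2}_{2,\infty}$.
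\end{enumerate}
\end{theorem}

Both parts are proved in Appendix~\ref{sec:proofs}. Part (i) is the classical difference quotient result and is included because part (ii) builds on it.

\begin{corollary}[Fractional Laplacian]
Let $\Omega\subset\R^n$ be open, $0<s<1$, $\varphi\in H^{2+s}_\loc(\Omega)$ and $F\in H^{2-s}_\loc(\Omega)$. If $u\in H^s(\R^n)$ is a weak solution of $\min\{(-\Delta)^su-F,\,u-\varphi\}=0$ in $\Omega$, then $u$ belongs to $B^{s+3/2}_{2,\infty}$ locally in $\Omega$.
\end{corollary}
\begin{proof}
Cutting off the kernel away from the diagonal gives $(-\Delta)^su=P(u|_\Omega)+r$ in $\Omega$, where $P$ is as in Theorem~\ref{thm:pdo} and $r$ is smooth. Apply part (ii) to $w=u-\varphi$ and $G=F-r-P\varphi$.
\end{proof}

\subsection{Elastic contact}

The link between Problem~\ref{prob:signorini} and Theorem~\ref{thm:pdo} is the classical Boussinesq solution for a half-space without shear traction.

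\begin{lemma}[Half-space solutions]\label{lem:half}
Let $\lambda,\mu$ be constant and $\theta\coloneqq\mu/(\lambda+\mu)$. Let $\Phi$ be harmonic in $\{x_d>0\}$ and $\phi\coloneqq\partial_d\Phi$. Then
\[
\bfv\coloneqq x_d\nabla\phi+\theta\nabla\Phi-(1+2\theta)\phi\,e_d
\]
solves $\Div\sigma(\bfv)=0$. At boundary points up to which $\Phi$ is smooth, with $\nu=-e_d$,
\[
\bfv\cdot\nu=(1+\theta)\phi\qquad\text{and}\qquad\sigma(\bfv)\nu=-2\mu(\partial_d\phi)\,\nu .
\]
\end{lemma}
\begin{proof}
One computes $\Div\bfv=-2\theta\partial_d\phi$ and $\Delta\bfv=2\nabla\partial_d\phi$, so that $\mu\Delta\bfv+(\lambda+\mu)\nabla\Div\bfv=0$. Moreover, $v_d=x_d\partial_d\phi-(1+\theta)\phi$. On $\{x_d=0\}$ and for $j<d$, this gives $\partial_jv_d=-(1+\theta)\partial_j\phi=-\partial_dv_j$, so the shear stresses vanish. Finally, $\partial_dv_d=-\theta\partial_d\phi$ there, and hence $\sigma_{dd}=-2\theta(\lambda+\mu)\partial_d\phi=-2\mu\partial_d\phi$.
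\end{proof}

For $\Phi=-\abs\xi^{-1}e^{i\xi\cdot x'-\abs\xi x_d}$, the ratio of normal displacement to normal traction is
\begin{equation}\label{eq:symbol}
\frac{1+\theta}{2\mu\abs\xi}.
\end{equation}
To leading order, the gap thus solves an obstacle problem with $s=1/2$. This leads to the main result.

\begin{theorem}[Optimal Sobolev regularity of the Signorini problem]\label{thm:main}
Let $\bff\in H^1(D)^d$ and $g\in H^{5/2}_\loc(\Sigma)$, and let $(\bfu,p)$ solve Problem~\ref{prob:signorini}. For every $\chi\in C_c^\infty(\R^d)$ whose support does not meet $\partial D\setminus\Sigma$,
\[
\chi\bfu\in B^{5/2}_{2,\infty}(D)^d\qquad\text{and}\qquad\chi p\in B^1_{2,\infty}(\Sigma).
\]
In particular, $\chi\bfu\in H^{5/2-\varepsilon}(D)^d$ and $\chi p\in H^{1-\varepsilon}(\Sigma)$ for all $\varepsilon>0$.
\end{theorem}

The proof is given in Appendix~\ref{sec:proofs}.

\begin{remark}[Scalar problem]\label{rem:scalar}
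The theorem also holds for the thin obstacle problem with a smooth coefficient $\kappa>0$, in which $-\Div(\kappa\nabla u)=f$ in $D$, and $p=-\kappa\partial_\nu u$ and $w=g-u$ are nonnegative and complementary on $\Sigma$. In the proof, stress, normal displacement and normal traction are replaced by $\kappa\nabla u$, $u$ and $\kappa\partial_\nu u$, and~\eqref{eq:symbol} is replaced by $1/(\kappa\abs\xi)$.
\end{remark}

In combination with the H\"older theory, the integrability of the second derivatives is determined as well.

\begin{corollary}[Second derivatives]\label{cor:w2q}
In the setting of Theorem~\ref{thm:main} or Remark~\ref{rem:scalar}, suppose that $\chi\bfu\in C^{1,1/2}(\overline D)$. Then $\chi\bfu\in W^{2,q}(D)$ for all $q<4$. For $d=2$ the H\"older hypothesis is always satisfied.
\end{corollary}
\begin{proof}
Extend $\chi\bfu$ to $\R^d$ by an operator that is bounded on all Besov spaces~\cite{Rychkov}, and let $v_\ell$ be the Littlewood--Paley blocks of the extension. Then $\norm{v_\ell}_{L^2}\leq C2^{-5\ell/2}$ and $\norm{v_\ell}_{L^\infty}\leq C2^{-3\ell/2}$. For $2\leq q<4$, H\"older's inequality gives $2^{2\ell}\norm{v_\ell}_{L^q}\leq C2^{-\ell(2/q-1/2)}$, which is summable. For $d=2$, the $L^\infty$ bound follows from the $L^2$ bound by Bernstein's inequality, and it characterizes $C^{1,1/2}$.
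\end{proof}

For $d\geq3$, the H\"older hypothesis is available in the settings of~\cite{AC,CSS,Guillen,Andersson,RS}.

\section{Sharpness}

The standard singular solution shows that the exponents in Theorem~\ref{thm:main} and Corollary~\ref{cor:w2q} cannot be improved.
Let $D$ be the upper half of the unit ball and $\Sigma$ its flat face. Let $\lambda,\mu$ be constant, $\bff=0$ and $g=0$.
With $\zeta\coloneqq x_1+ix_d$, choose
\[
\Phi=-\tfrac25\operatorname{Im}\zeta^{5/2},\qquad\text{so that}\qquad\phi=-\operatorname{Re}\zeta^{3/2},\qquad\partial_d\phi=\tfrac32\operatorname{Im}\zeta^{1/2},
\]
and let $\bfu$ be the field from Lemma~\ref{lem:half}. It belongs to $C^1(\overline D)$, and on $\Sigma$
\[
w=(1+\theta)(x_1^+)^{3/2},\qquad p=3\mu\,(x_1^-)^{1/2}.
\]
Hence $(\bfu,p)$ solves Problem~\ref{prob:signorini}.
Since $\abs{\partial_1p}^2$ is a multiple of $1/\abs{x_1}$ for $x_1<0$, the pressure is not in $H^1$ near the origin. By the trace theorem applied to $\sigma(\bfu)$, the displacement is not in $H^{5/2}$ there.
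Furthermore, $\nabla^2\bfu$ is a nonzero function of $(x_1,x_d)$ that is homogeneous of degree $-1/2$, so it is not in $L^4$.
For the scalar problem, $u=\phi$ serves the same purpose.

\section{Conclusion}

The parametric viewpoint of~\cite{EHS} was used in a regularity method for variational inequalities.
Lifted corrections in the parameter are nonnegative and control the complementarity defect, so that the corrections decay with order $3/2$ in the energy norm.
Applied to translations, this shows that an arbitrary contact set costs no more Sobolev regularity than a single straight contact edge.
The regularity hypothesis in the analysis of quadratic elements is thereby verified as far as the contact condition is concerned.
Singularities caused by corners or by a change of boundary conditions are a separate matter.
Friction and general anisotropic materials are not covered, because the proof needs a scalar boundary operator whose leading part satisfies a maximum principle.

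\appendix
\section{Proofs of regularity theory}\label{sec:proofs}

\begin{lemma}[From corrections to smoothness]\label{lem:besov}
Let $s>0$ and $v\in H^s$ on $\T^n$ or $\R^n$. Suppose that $\norm{\tau_hv-2v+\tau_{-h}v}_s\leq Eh^{3/2}$ for all coordinate directions and all $0<h\leq1$. Then $\norm v_{B^{s+3/2}_{2,\infty}}\leq C(E+\norm v_0)$.
\end{lemma}
\begin{proof}
The second difference in direction $j$ has the Fourier multiplier $2\cos(hk_j)-2$. Let $h=2^{-\ell}$. If $2^\ell\leq\abs k_\infty<2^{\ell+1}$, then $1\leq h\abs{k_j}<2$ for some $j$, and this multiplier has modulus at least $2-2\cos1$. Summing over $j$ bounds the $\ell$-th sum in~\eqref{eq:besov} by $C2^{-2s\ell}2^{-3\ell}E^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
The increments of $v^+$ are dominated in modulus by those of $v$, and
\[
\big(v^+(x+y)-v^+(x)\big)\big(v^-(x+y)-v^-(x)\big)\leq0 .
\]
Hence Assumption~\ref{ass:markov} holds. Since $a$ is translation invariant, the load $f(t)\coloneqq\tau_tF$ has the solution $u(t)=\tau_tu$. Apply Theorem~\ref{thm:multilevel} at $t=0$, and set $m\coloneqq\abs{\tau_hF-\tau_{-h}F}$ and $E\coloneqq h^3\norm{\partial_jF}_0\norm{\partial_j^2F}_0$. As in the proof of Corollary~\ref{cor:decay}, $\norm{\delta_h^2f(0)}_*^2\leq2E$. Summation by parts, now in $x_j$, and~\eqref{eq:lip} give
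\[
\int mS_{2h}(\pm h)\dx x\leq\norm{\tau_{2h}m-m}_0\norm{\tau_{2h}u-u}_0+\norm m_0\norm{\delta_{2h}^2f(\pm h)}_0\leq8E+8E .
\]
This proves the estimate. Under the lower bound on the symbol, Plancherel's theorem gives $\norm v_s\leq C\norm v_a$, and Lemma~\ref{lem:besov} applies.
\end{proof}

\begin{lemma}[Variable coefficients on the torus]\label{lem:torus}
Let $0<s<1$ and $A\coloneqq\mathcal L^s$ with $\mathcal L$ as in~\ref{F1}. Then $V=H^s(\T^n)$ and $a(v,\tilde v)=\scpr{Av,\tilde v}$ satisfy Assumption~\ref{ass:markov}, and $u=U(F)$ obeys
\[
\norm u_{s+1}\leq C\norm F_{1-s},\qquad\norm u_{B^{s+3/2}_{2,\infty}}\leq C\norm F_{2-s},
\]
whenever the respective right-hand side is finite. The constant depends only on $n$, $s$ and $Q$.
\end{lemma}
\begin{proof}
\textbf{Maximum principle.}
By~\ref{F1} applied to $\mathcal L^{\pm s/2}$, the norm $\norm\cdot_a$ is equivalent to $\norm\cdot_s$, and $\mathcal L\geq1$ gives $\norm v_{L^2}\leq\norm v_a$. By~\eqref{eq:modulus}, $v^\pm\in V$. The heat semigroup $e^{-r\mathcal L}$ preserves nonnegativity, and $v^+v^-=0$. The spectral theorem therefore yields
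\[
a(v^+,v^-)=\frac{s}{\Gamma(1-s)}\int_0^\infty\big(v^+-e^{-r\mathcal L}v^+,\,v^-\big)_{L^2}\,\frac{\mathrm dr}{r^{1+s}}\leq0 .
\]

\textbf{Translation as a parameter.}
Fix a direction $j$, and let $A_t\coloneqq\tau_tA\tau_{-t}$ and $A'\coloneqq[\partial_j,A]$.
On smooth functions, the first two derivatives of $A_t$ in $t$ are $\tau_tA'\tau_{-t}$ and $\tau_t[\partial_j,A']\tau_{-t}$. Both commutators have order $2s$. By Taylor's formula and density, for every $r$,
\begin{equation}\label{eq:At}
\norm{(A_t-A)v}_{r-2s}\leq C_r\abs t\norm v_r,\qquad\norm{(A_t-A-tA')v}_{r-2s}\leq C_rt^2\norm v_r .
\end{equation}
Let $p\coloneqq Au-F$. The translates $\tau_tu$ and $\tau_tp$ are nonnegative and satisfy $\scpr{\tau_tp,\tau_tu}=0$. Hence $u(t)\coloneqq\tau_tu$ solves Problem~\ref{prob:abstract} for the fixed operator $A$ and the load
\[
f(t)\coloneqq A\tau_tu-\tau_tp=\tau_tF-(A_t-A)\tau_tu .
\]

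\textbf{First differences.}
By~\eqref{eq:lip}, $\norm u_s\leq C\norm F_{-s}$. Together with~\eqref{eq:transl} and~\eqref{eq:At}, another use of~\eqref{eq:lip} gives
\[
\norm{\tau_tu-u}_s\leq C\norm{f(t)-f(0)}_{-s}\leq C\abs t\norm F_{1-s}.
\]
As $j$ is arbitrary, the first estimate follows.

\textbf{Second differences.}
Let $E\coloneqq\norm F_{2-s}<\infty$, so that $\norm u_{s+1}\leq CE$, and let $0<h\leq1$.
By~\eqref{eq:transl} and by~\eqref{eq:At} with $r=s+1$,
\[
\norm{f(h)-f(-h)}_{1-s}\leq2h\norm F_{2-s}+Ch\norm u_{s+1}\leq ChE .
\]
In particular, this difference lies in $L^2$. By~\eqref{eq:modulus}, its modulus $m$ satisfies
\begin{equation}\label{eq:m}
\norm m_{1-s}\leq ChE .
\end{equation}
Next, the deviation of $f$ from an affine function of $t$ is
\[
f(t)-F-t(\partial_jF-A'u)=(\tau_tF-F-t\partial_jF)-(A_t-A)(\tau_tu-u)-(A_t-A-tA')u .
\]
By~\eqref{eq:transl} and by~\eqref{eq:At} with $r=s$, each of the three terms on the right is bounded in $H^{-s}$ by $Ct^2E$. Second differences annihilate affine functions, so
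\begin{equation}\label{eq:d2f}
\norm{\delta_h^2f(0)}_{-s}+\norm{\delta_{2h}^2f(\pm h)}_{-s}\leq Ch^2E .
\end{equation}
The monotone corrections are estimated in the negative norm of $H^{s-1}$. By~\eqref{eq:transl}, \eqref{eq:lip} and~\eqref{eq:d2f},
\begin{equation}\label{eq:S}
\norm{S_{2h}(\pm h)}_{s-1}\leq4h^2\norm u_{s+1}+\norm{U(-\delta_{2h}^2f(\pm h))}_s\leq Ch^2E .
\end{equation}
Theorem~\ref{thm:multilevel} at $t=0$, the duality of $H^{1-s}$ and $H^{s-1}$, and \eqref{eq:m}--\eqref{eq:S} now give
\[
\norm{\tau_hu-2u+\tau_{-h}u}_s^2\leq Ch^4E^2+C\norm m_{1-s}\big(\norm{S_{2h}(-h)}_{s-1}+\norm{S_{2h}(h)}_{s-1}\big)\leq Ch^3E^2 .
\]
Lemma~\ref{lem:besov} yields the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pdo}]
Identify a small coordinate neighborhood of a given point with a ball in $\T^n$, where $n=\dim M$. Let $\chi\geq0$ be a smooth cutoff supported in this ball and equal to one near the point.
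Choose $Q$ as in~\ref{F1} with $\xi^\intercal Q(x)\xi=\abs\xi_x^2$ near $\supp\chi$, and let $A\coloneqq\mathcal L^s$.

Regard $\chi w\in H^s$ and $\chi p\in H^{-s}$ as defined on $\T^n$. Both are nonnegative. For $\chi p$ this holds on all nonnegative $H^s$ functions by mollification. Their pairing on $\T^n$ equals $\scpr{p,\rho^{-1}\chi^2w}=0$, where $\rho$ is the smooth density that defines the pairing on $M$. Hence
\[
\chi w=U(F)\qquad\text{with}\qquad F\coloneqq A(\chi w)-\chi p=\chi G+(A\chi-\chi P)w .
\]
The operators $A\chi$ and $\chi P$ have the same principal symbol, and their kernels are smooth off the diagonal. Their difference thus maps $H^r_\loc(M)$ to $H^{r+1-2s}(\T^n)$ for every $r$.

In case (i), $w\in H^s_\loc$ gives $F\in H^{1-s}$, and Lemma~\ref{lem:torus} shows $\chi w\in H^{s+1}$. Since the point was arbitrary, $w\in H^{s+1}_\loc(M)$.
In case (ii), this conclusion improves the load to $F\in H^{2-s}$, and Lemma~\ref{lem:torus} shows $\chi w\in B^{s+3/2}_{2,\infty}$.
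\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Interior elliptic regularity gives $\bfu\in H^3_\loc(D)$. By a partition of unity, it suffices to prove the claim near an arbitrary point $x_0\in\Sigma$.
Choose a ball $\mathcal O$ around $x_0$ with $\overline{\mathcal O}\cap\partial D\subset\Sigma$ and a domain $D'\subset D$ with smooth boundary $M$ such that $D'\cap\mathcal O=D\cap\mathcal O$. Let $0\leq\chi\in C_c^\infty(\mathcal O)$ be equal to one near $x_0$.

\textbf{The boundary operator.}
For $q\in H^{-1/2}(M)$, let $\mathcal Nq$ be the solution of~\eqref{eq:traction} with $\tilde\bff=0$ and $\bft=q\nu$, and set $Kq\coloneqq(\mathcal Nq)|_M\cdot\nu$.
By~\ref{F2} and Lemma~\ref{lem:half}, $K$ is a real classical pseudodifferential operator of order $-1$ with the positive principal symbol~\eqref{eq:symbol}. The identity
\[
\scpr{\tilde q,Kq}=\int_{D'}\mathcal N\tilde q\cdot\mathcal Nq+\sigma(\mathcal N\tilde q):\nabla\mathcal Nq\dx x
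\]
shows that $K$ is symmetric and injective. Being elliptic on a closed manifold, it is invertible. The inverse $P\coloneqq K^{-1}$ is classical of order one with principal symbol $2\mu(1+\theta)^{-1}\abs\xi$. This is the length of $\xi$ in a conformally rescaled metric on $M$, so Theorem~\ref{thm:pdo} applies to $P$ with $s=1/2$.

\textbf{Localization.}
The tensor $T\coloneqq\sigma(\chi\bfu)-\chi\sigma(\bfu)$ is linear in $\bfu$, has smooth coefficients supported in $\supp\chi$, and contains no derivatives of $\bfu$.
Testing Problem~\ref{prob:signorini} with $\chi\bfv$ for $\bfv\in H^1(D')^d$ shows that $\chi\bfu$ is the weak solution of~\eqref{eq:traction} with
\[
\tilde\bff=\chi(\bff+\bfu)-\sigma(\bfu)\nabla\chi-\Div T,\qquad\bft=T\nu-\chi p\,\nu .
\]
Let $\bfu_0$ be the solution for the same $\tilde\bff$ and the traction $T\nu$, and set $w_0\coloneqq\chi g-\bfu_0\cdot\nu$ on $M$. Then $\chi\bfu=\bfu_0-\mathcal N(\chi p)$, whose normal trace gives $\chi w=w_0+K(\chi p)$. In summary,
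\begin{equation}\label{eq:reduction}
\chi p=P(\chi w)-Pw_0,\qquad\chi\bfu=\bfu_0-\mathcal N(\chi p).
\end{equation}
Extended by zero, $\chi w$ and $\chi p$ are nonnegative and complementary on $M$. They therefore satisfy the hypotheses of Theorem~\ref{thm:pdo} with $G\coloneqq Pw_0$.

\textbf{Bootstrap.}
Let $k\in\{1,2\}$ and suppose that $\bfu$ is of class $H^k$ on the part of $D$ near $\supp\chi$. Then $\tilde\bff\in H^{k-1}(D')$ and $T\nu\in H^{k-1/2}(M)$. By~\ref{F2} and the assumption on $g$,
\[
\bfu_0\in H^{k+1}(D'),\qquad w_0\in H^{k+1/2}(M),\qquad G\in H^{k-1/2}(M).
\]
The supposition is true for $k=1$. Theorem~\ref{thm:pdo}(i) then gives $\chi w\in H^{3/2}(M)$, and~\eqref{eq:reduction} gives $\chi p\in H^{1/2}(M)$ and $\chi\bfu\in H^2(D')$.
As $x_0\in\Sigma$ was arbitrary, the supposition is also true for $k=2$.

Hence $G\in H^{3/2}(M)$, and Theorem~\ref{thm:pdo}(ii) gives $\chi w\in B^2_{2,\infty}(M)$. The first identity in~\eqref{eq:reduction} implies $\chi p\in B^1_{2,\infty}(M)$.
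By~\ref{F2}, $\mathcal N$ is bounded from $H^{1/2}(M)$ to $H^2(D')$ and from $H^{3/2}(M)$ to $H^3(D')$. By interpolation it maps $B^1_{2,\infty}(M)$ to $B^{5/2}_{2,\infty}(D')$. Since $\bfu_0\in H^3(D')$, the second identity in~\eqref{eq:reduction} yields $\chi\bfu\in B^{5/2}_{2,\infty}(D')$.
\end{proof}

\end{document}
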